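# Tight Regret Bounds for Adaptive Routing with One-Checkpoint Probes

Claude

*Autonomous unpublished manuscript*

***Abstract*— Awerbuch, Holmer, Rubens and Kleinberg route $T$ packets through a leveled network with $H$ hops and $m$ edges, under adversarial link failures, with per-packet regret $\tilde O((H^2m/T)^{1/3})$. Their algorithm learns from probes that ask whether one chosen node, a checkpoint, was reached, and their analysis counts each probe as a lost packet. We prove that under these two conventions their bound is optimal in all three parameters, up to logarithms, even if every packet also receives a free end-to-end acknowledgement. The lower bound holds on a chain with $\Delta\ge2$ links per hop, for $H^2m\le T\le\Delta^{0.99H}/16$. We also remove the logarithms from the upper bound, so the bounds agree to within a constant when $\Delta\ge H^{\Omega(1)}$. On the same networks and horizons, the optimal regret with $Q\le T$ uncharged probes is $\Theta(\min\{1,H\sqrt{m/Q}\})$. A second checkpoint per probe divides the number of probes needed by $H$, up to a logarithmic factor.**

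## I. Background

A source that routes around an attacker needs to know where its packets disappear. An acknowledgement from the receiver is usually available anyway. A report from an intermediate node costs extra messages and, if it is to be trusted, cryptographic work. We ask how many such reports are needed.

Awerbuch, Holmer, Rubens and Kleinberg [3] compare the fraction of packets lost by their algorithm with the average number of failed edges on the best fixed path. They bound the expected difference, called the *regret*, by

$$O\left(\left(\frac{H^2m\log(mT)\log\Delta}{T}\right)^{1/3}\right), \tag{1}$$

where $\Delta$ is the largest in-degree.

Their model reveals the first failed edge of every packet, but their algorithm uses much less. In a sampling step it records one bit: whether the packet reached the head of the sampled edge. In other steps it records nothing. The proof of (1) treats each sampling step as a loss.

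We call an intermediate node whose report is requested a *checkpoint*, and a packet with at least one checkpoint a *probe*. In this language, (1) is a guarantee for one-checkpoint probes that are counted as lost.

There are two reasons to expect a better bound for such algorithms. The factor $H^2$ comes from adding a worst-case error at every level. The algorithm also ignores end-to-end acknowledgements, and for additive delays end-to-end feedback alone gives regret of order $T^{-1/2}$ [9], [16].

**Our contribution:** We show that neither observation improves any exponent in (1) before the horizon becomes exponential in $H$. We obtain the following rates, each capped at 1.

| Checkpoints per probe | Regret with $Q\le T$ uncharged probes | Regret when probes count as lost |
|---|---|---|
| $k=1$ | $H\sqrt{m/Q}$ | $(H^2m/T)^{1/3}$ |
| $2\le k\le H$ | $\sqrt{Hm/(kQ)}$ | $(Hm/(kT))^{1/3}$ |

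The main result is the lower bound, Theorem 6.1. It holds on a chain of $H$ hops with $\Delta$ parallel links each, for $T\le\Delta^{0.99H}/16$. If $\Delta\ge H^\alpha$ for a fixed $\alpha>0$, it gives all four entries to within a constant. For any $\Delta\ge2$ it loses at most a factor $O(\log^{3/2}H)$. The adversary draws failure patterns independently from one fixed distribution, in which different edges are correlated.

The upper bounds, Theorem 7.1, hold on every leveled network against adaptive adversaries. They give the first row to within a constant and the second to within $O(\sqrt{\log(mT)})$.

The restrictions in the lower bound matter. An algorithm that locates every loss for free has $k=H$ and $Q=T$, and so has rate $T^{-1/2}$, up to a logarithm. Some limit on $T$ is also necessary. Treating the $\Delta^H$ paths as separate bandit arms gives regret $O(\sqrt{\Delta^HH\log\Delta/T})$ without probes [2].

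Section II discusses earlier work. Section III explains why simpler adversaries fall short, and Section IV describes ours informally. Section V gives the definitions, Section VI proves the lower bound, and Section VII proves the upper bounds.

## II. Existing Work

*a) Routing under failures:* The algorithm of [3] develops that of Awerbuch and Mansour [5]. Cascading bandits [15], [17] use first-failure feedback with independent, stationary links. Secure failure localization is studied in [6], and protocols that sample either the packets or the reporting nodes are studied in [19]. Those two papers monitor a given path rather than select one. We know of no earlier lower bound matching (1).

*b) Costly observations and end-to-end feedback:* Regret of order $Q^{-1/2}$ from $Q$ observations, and hence $T^{-1/3}$ when observations are charged, is familiar from label-efficient prediction [7], [1]. György et al. [12] give label-efficient shortest-path algorithms in which a query reveals all edge costs on the path. These models supply no free feedback on the other steps.

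For additive path costs bounded by 1, the $T^{-1/3}$ rate of [4] was improved to $T^{-1/2}$ in [9]. Maiti et al. [16] efficiently obtain $\tilde O(\sqrt{Hm/T})$ from end-to-end feedback, and lower bounds appear in [8], [16]. By our result, packet loss is harder by about $\sqrt H$ even with a free checkpoint on every packet. Han, Wang and Chen [13] show that nonlinear rewards can make end-to-end feedback exponentially weak. Their learner has no probes.

*c) Techniques:* Combination locks are standard hard examples in reinforcement learning; see, e.g., [14]. Comparing with an instance whose good action has been erased is the method of [2]. Inequalities like Lemma 6.3 appear in [10]. Our algorithms use the square-root regularizer [1], applied to flows as in [16], and the logarithmic barrier [11], [18]. Their analysis is a short application of those methods. The new ingredients are the arrangement of the locks and the proof that the signal available to probes decays along it.

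## III. Research Challenges

This section and the next are motivation, and the proofs do not depend on their estimates.

Consider the chain, so $m=H\Delta$. Suppose background noise destroys half of all packets, and a hidden path has advantage $\varepsilon$. To match (1), we must force about $H^3\Delta/\varepsilon^2$ one-checkpoint probes. To *lock* a stretch of the chain means to fail all its edges except those on the hidden path.

*d) One long lock is cheap to open:* Lock the whole chain with probability $\varepsilon$. End-to-end acknowledgements are then nearly useless. However, probes learn the path from left to right at a cost of about $\Delta/\varepsilon^2$ per hop. The total is too small by $H^2$.

*e) Short locks are visible to the receiver:* Cut the chain into about $H$ short blocks, and with probability $\varepsilon$ lock a random one. Each block now gives a signal of about $\varepsilon/H$ and takes $H^2\Delta/\varepsilon^2$ probes to learn. But ordinary packets can try every route through a short block. Longer blocks prevent this, at a cost to the bound that grows with $T$.

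*f) Placing one after the other is not enough:* Put the short blocks in the first half of the chain, and lock the second half whenever one of them is locked. The receiver now sees nothing. But an algorithm that has learned $j$ short blocks receives a signal of about $\varepsilon j/H$ from the long lock. Taking $j=H^{1/3}$, it opens that lock with about $H^{7/3}\Delta/\varepsilon^2$ probes in total. Ordinary packets then learn the rest.

## IV. Proposed Approach

### A. Solution Outline

We pass gradually from many short locks to one long lock. The chain is divided into sections with $n,n/2,n/4,\ldots,1$ blocks. Only the last block is long. An attack locks one random block in every section.

At full signal, a section with $n$ blocks takes about $n^3\Delta/\varepsilon^2$ probes to learn, so the next section is eight times cheaper. However, an algorithm that knows a fraction $p$ of one section passes only that fraction of the signal to the next. This multiplies the cost there by $p^{-2}$. When $p$ is small, the sections become harder as they become shorter, and the long lock stays closed.

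### B. More details of our approach

*g) Measuring the signal:* Random packets often pass any given short block, so we cannot argue that correct guesses never occur. Instead we weight each probe by the square of its probability of reaching a section during an attack. We bound the total weight arriving at each section.

*h) Treating one block at a time:* Few blocks can receive a large share of the weighted checkpoints. For each remaining block, erasing its hidden route barely changes the feedback. Little weight is therefore carried by probes that guess that route.

## V. Specification of the model and the adversary

### A. The model

The network has vertex levels $0,\ldots,H$, where $H\ge2$. The sender $s$ is alone in level 0, and the receiver $r$ is alone in level $H$. An edge of level $\ell$ goes from vertex level $\ell-1$ to vertex level $\ell$. There are $m$ edges, each on some $s$–$r$ path. Parallel edges are allowed. The algorithm knows the network and $T$.

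At step $t$, the adversary uses the past to choose $C_t:E\to\{0,1\}$, where 1 denotes failure. Simultaneously, a *$k$-checkpoint algorithm* chooses a path $\pi_t$ and a set $K_t\subseteq\{1,\ldots,H-1\}$ of size at most $k$. For each $\ell\in K_t\cup\{H\}$, it learns whether the first $\ell$ edges of $\pi_t$ all worked. The step is a *probe* if $K_t\ne\emptyset$. The algorithm has *budget $Q$* if its expected number of probes is at most $Q$ against every adversary.

Following [3], let $BCOST(\text{algorithm})$ be the fraction of packets lost, and let

$$ACOST(\pi)=\frac1T\sum_{t=1}^T\sum_{e\in\pi}C_t(e).$$

The *regret* is

$$R=\mathbf E(BCOST(\text{algorithm}))-\min_\pi\mathbf E(ACOST(\pi)).$$

The *charged regret* $R^+$ is defined in the same way, with every probe counted as lost. Thus $R\le R^+$, and $R^+\le R+Q/T$ under budget $Q$. Throughout, we write

$$\Lambda=\begin{cases}H^2&\text{if }k=1,\\ H/k&\text{if }2\le k\le H.\end{cases}$$

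### B. The adversary

Let $G(H,\Delta)$ be the chain with one vertex per level and $\Delta\ge2$ edges per level. Put

$$u=1+\lceil\log_\Delta H\rceil,$$

and let $L$ be the largest integer with $2^L\le\max\{1,H/(256u)\}$.

Starting at the sender, divide the edge levels into consecutive *sections* $0,\ldots,L$. Section $i$ consists of $n_i=2^{L-i}$ consecutive *blocks*. For $i<L$, each block has $u$ levels. The single block of section $L$, the *last block*, contains all remaining levels. Write $|b|$ for the number of levels in block $b$.

If $L\ge1$, the short blocks occupy at most $2^{L+1}u\le H/128$ levels, and $L\le2^{L-1}\le H/1024$. Also $\Delta^{u-1}\ge H$. Hence, for every $L\ge0$, the last block has at least $0.99H$ levels, and

$$n_0\ge\frac H{512u},\qquad L\Delta^{-u}\le2^{-11},\qquad n_i\le\Delta^{|b|-1}\ \text{ for each block $b$ of section $i$}. \tag{2}$$

The adversary has a parameter $0<\varepsilon\le1/4$. It first chooses a uniformly random path $x$, the *key*. At each step it independently does one of three things.

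1. **Wall, with probability $1/2$.** All edges of one random level fail. The level is uniform in $\{1,H\}$ if $k=1$, and uniform in $\{1,\ldots,H\}$ otherwise.
2. **Attack, with probability $\varepsilon$.** One block is chosen uniformly and independently in each section. These blocks are *locked*: all their edges outside $x$ fail.
3. **Rest, with probability $1/2-\varepsilon$.** No edge fails.

The key has one failed edge in a wall step and none otherwise. Therefore $\mathbf E(ACOST(x))=1/2$ for each fixed $x$.

Parallel edges are only a convenience. Subdividing every edge, and placing its failures on the first half, doubles $H$ and $m$ and gives the algorithm no new observations.

## VI. Analysis

### A. Overview

**Theorem 6.1:** There is an absolute constant $c>0$ with the following property. Let $H,\Delta\ge2$, $m=H\Delta$, $1\le k\le H$ and $T\le\Delta^{0.99H}/16$. Consider any randomized $k$-checkpoint algorithm on $G(H,\Delta)$.

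(a) If it has budget $Q>0$, then some adversary with i.i.d. failure patterns forces

$$R\ge c\min\left\{1,\sqrt{\frac{\Lambda m}{u^3Q}}\right\}.$$

(b) Whatever its number of probes, some such adversary forces

$$R^+\ge c\min\left\{1,\frac1u\left(\frac{\Lambda m}T\right)^{1/3}\right\}.$$

Here $u=2$ when $\Delta\ge H$, and $u\le2+1/\alpha$ when $\Delta\ge H^\alpha$. We make no attempt to optimize $c$.

A path *matches* a block if it agrees with $x$ throughout the block. We will show that an algorithm with few probes is unlikely ever to match the last block.

We work in the *sealed game*, where all edges of level $H$ also fail during every attack. Every attack locks the last block, so sealing affects only paths that match it. With the same random choices, the original and sealed games therefore agree until such a path has been chosen. The probability of ever matching the last block is the same in both.

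### B. Characterization of the feedback

Let $p_i(\pi)$ be the fraction of blocks of section $i$ that $\pi$ matches. During an attack, $\pi$ reaches section $i$ with probability

$$S_i(\pi)=\prod_{j<i}p_j(\pi).$$

The checkpoints cut the edge levels into intervals, which we call *cells*. The feedback either names the cell of the first failure or reports delivery. Because of the walls, each cell is named with probability at least $\nu$, where $\nu=1/4$ for $k=1$ and $\nu=1/(2H)$ otherwise. In both cases,

$$\frac\nu k\ge\frac\Lambda{4H^2}. \tag{3}$$

Define the *weight* of a choice $(\pi,K)$ at section $i$ by

$$W_i(\pi,K)=\frac{2\varepsilon^2}\nu\,S_i(\pi)^2\,\mathbf 1[K\ne\emptyset].$$

It depends on the key only through the sections before $i$.

To *erase* a block means to make all its edges fail whenever it is locked, including those of the key.

**Lemma 6.2:** Fix the key, a choice $(\pi,K)$, and a block $b$ of section $i$ with first level $a$. Let $q$ be the distribution of the feedback in the sealed game. Let $q'$ be its distribution when, in addition, $b$ is erased. Then

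$$\mathrm{KL}(q'\|q)\le\frac{W_i(\pi,K)}{n_i^2}\Big(\mathbf 1[K\cap b\ne\emptyset,\ \pi\text{ agrees with $x$ at level }a]+\mathbf 1[\pi\text{ matches }b]\Big).$$

*Proof:* Use the same random choices in both games. The first failure can differ only if there is an attack, the packet reaches section $i$, and $b$ is locked. This event has probability $d=\varepsilon S_i(\pi)/n_i$.

On this event the packet is lost at level $a$ if $b$ is erased. If $b$ is not erased, it is still lost somewhere, because the game is sealed. The feedback differs only if it reaches a checkpoint $\ell\ge a$. For $\ell\in b$, this requires agreement with $x$ at level $a$. For $\ell$ beyond $b$, it requires a match of $b$. Thus $q=q'$ unless $K\ne\emptyset$ and one of the two indicators equals 1.

In all cases, the positive entries of $q-q'$ sum to at most $d$, as do those of $q'-q$. Delivery has probability $1/2-\varepsilon$ under both distributions. Bounding relative entropy by the $\chi^2$ divergence gives

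$$\mathrm{KL}(q'\|q)\le\sum_{\text{cells }I}\frac{(q'(I)-q(I))^2}{q(I)}\le\frac{2d^2}\nu.$$

For a probe, the last expression is $W_i(\pi,K)/n_i^2$. ∎

**Lemma 6.3:** If $P,P'$ are distributions on a finite set and $0\le F\le A$, then

$$\mathbf E_P(F)\le2\,\mathbf E_{P'}(F)+2A\,\mathrm{KL}(P'\|P).$$

*Proof:* Pointwise, $P\le2P'+2(\sqrt P-\sqrt{P'})^2$. Multiply by $F$ and sum. Then use $-\ln z\ge1-z$ with $z=\sqrt{P/P'}$, which gives

$$\mathrm{KL}(P'\|P)\ge2-2\sum\sqrt{PP'}=\sum(\sqrt P-\sqrt{P'})^2.\qquad∎$$

### C. Local bound

In this subsection we fix a deterministic algorithm and run it in the sealed game. Probabilities include the choice of the key. Set

$$\theta_i=2^{-12-i},\qquad A_i=\frac{\theta_i^2n_i^3\Delta}k,\qquad U_i=\theta_in_i^2\Delta.$$

Note that $A_{i+1}=A_i/32$. Write $W_{i,t}=W_i(\pi_t,K_t)$. For a block $b$ of section $i$, define

$$M_i=\sum_tW_{i,t},\qquad D_b=\sum_tW_{i,t}\mathbf 1[K_t\cap b\ne\emptyset],\qquad N_b=\sum_tW_{i,t}\mathbf 1[\pi_t\text{ matches }b].$$

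These are the weight arriving at the section, the weight of probes with a checkpoint in $b$, and the weight of probes that match $b$.

The *$b$-truncated run* stops just before the first step that would take the running value of $M_i$ above $A_i$, or that of $D_b$ above $U_i$. Let $\tilde N_b$ be the value of $N_b$ in this run. Then $0\le\tilde N_b\le A_i$.

**Lemma 6.4:** For each block $b$ of section $i$,

$$\mathbf E(\tilde N_b)\le\big(2\Delta^{-|b|}+4\theta_i\big)A_i.$$

Moreover, the probability that some packet of the $b$-truncated run matches $b$ is at most $2T\Delta^{-|b|}+4\theta_i$.

*Proof:* Fix the key outside $b$, and let $x_b$ denote the key inside $b$. The choices $(\pi_t,K_t)$, the weights $W_{i,t}$ and the stopping rule are now functions of the preceding feedback alone.

Let $P_{x_b}$ be the distribution of the feedback sequence of the truncated run, padded with blanks to length $T$. Let $P'$ be the corresponding distribution with $b$ erased. It does not depend on $x_b$.

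Apply the chain rule for relative entropy and Lemma 6.2, and then average over $x_b$. Under $P'$ the paths are independent of $x_b$. Each agrees with the key at the first level of $b$ with probability $1/\Delta$, and matches $b$ with probability $\Delta^{-|b|}$. The two stopping conditions give

$$\mathbf E_{x_b}\big(\mathrm{KL}(P'\|P_{x_b})\big)\le\frac1{n_i^2}\left(\frac{U_i}\Delta+\frac{A_i}{\Delta^{|b|}}\right)=\theta_i+\frac{\theta_i^2n_i}{k\Delta^{|b|-1}}\le2\theta_i,$$

where the last step uses (2).

By the same independence, the mean of $\tilde N_b$ under $P'$, averaged over $x_b$, is at most $A_i\Delta^{-|b|}$. The averaged probability under $P'$ of some match is at most $T\Delta^{-|b|}$.

For each $x_b$, apply Lemma 6.3 once to $\tilde N_b$ and once to the indicator of a match. Averaging over the whole key proves both claims. ∎

**Lemma 6.5:** For $i<L$,

$$\Pr(M_i\le A_i\text{ and }M_{i+1}>A_{i+1})\le160\,\theta_i+64\,\Delta^{-u}.$$

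*Proof:* Sums over $b$ range over the blocks of section $i$. Since $W_{i+1,t}=W_{i,t}\,p_i(\pi_t)^2\le W_{i,t}\,p_i(\pi_t)$, we have

$$M_{i+1}\le\frac1{n_i}\sum_bN_b.$$

Each probe has checkpoints in at most $k$ blocks, so $\sum_bD_b\le kM_i$.

Suppose $M_i\le A_i$. At most $kA_i/U_i=\theta_in_i$ blocks have $D_b>U_i$, and each of them has $N_b\le A_i$. For every other block the truncated run is the entire run, so $N_b=\tilde N_b$. Therefore

$$M_{i+1}\,\mathbf 1[M_i\le A_i]\le\theta_iA_i+\frac1{n_i}\sum_b\tilde N_b.$$

By Lemma 6.4, the right side has expectation at most $(5\theta_i+2\Delta^{-u})A_i$. Apply Markov's inequality at $A_{i+1}=A_i/32$. ∎

### D. Global bound

Put $\Phi=2^{-54}\Lambda m/u^3$.

**Lemma 6.6:** Let $T\le\Delta^{0.99H}/16$. Suppose an algorithm sends at most $\Phi/(4\varepsilon^2)$ probes in expectation against the adversary of Section V-B, with a random key. Then

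$$\mathbf E(BCOST(\text{algorithm}))\ge\frac12+\frac\varepsilon2.$$

*Proof:* First consider a deterministic algorithm that sends at most $\Phi/\varepsilon^2$ probes on every feedback sequence. Run it in the sealed game. By (2) and (3),

$$\frac{\nu A_0}2=2^{-25}\cdot\frac\nu k\cdot n_0^3\Delta\ \ge\ 2^{-25}\cdot\frac\Lambda{4H^2}\cdot\frac{H^2m}{2^{27}u^3}=\Phi.$$

Each probe has weight $2\varepsilon^2/\nu$ at section 0, so $M_0\le2\Phi/\nu\le A_0$ always. Summing Lemma 6.5 over $i$ and using (2),

$$\Pr(M_L>A_L)\le320\cdot2^{-12}+\frac1{32}.$$

Let $b$ be the last block. If $M_L\le A_L$, then $D_b\le M_L\le A_L\le U_L$, so the $b$-truncated run is the entire run. By the second part of Lemma 6.4, the probability of ever matching $b$ is at most

$$320\cdot2^{-12}+\frac1{32}+\frac18+4\cdot2^{-12}<\frac14.$$

As noted in Section VI-A, the same bound holds in the original game. It extends to randomized algorithms with the same strict limit on probes, by conditioning on their random bits.

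Now take the algorithm in the statement. Modify it so that, if it is about to exceed $\Phi/\varepsilon^2$ probes, it uses a fixed path without probes from then on. By Markov's inequality, this changes its run in the original game with probability at most $1/4$. Hence the unmodified algorithm ever matches the last block with probability at most $1/2$.

Given the key and $\pi_t$, packet $t$ is lost with probability at least $1/2$. If $\pi_t$ does not match the last block, this probability is $1/2+\varepsilon$. For each $t$, the latter case has probability at least $1/2$. ∎

*Proof of Theorem 6.1:* For (a), take $\varepsilon=\min\{1/4,\sqrt{\Phi/(4Q)}\}$. Then $Q\le\Phi/(4\varepsilon^2)$, so Lemma 6.6 applies. Since $\mathbf E(ACOST(x))=1/2$, the regret averaged over keys is at least $\varepsilon/2$.

For (b), take $\varepsilon=\min\{1/4,(\Phi/(4T))^{1/3}\}$, so that $\varepsilon T\le\Phi/(4\varepsilon^2)$. If the expected number of probes, with a random key, is at most $\varepsilon T$, then Lemma 6.6 applies again. Otherwise, each probe costs 1, and each other packet has conditional expected cost at least $1/2$. In both cases the charged regret averaged over keys is at least $\varepsilon/2$.

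In each part, fix a key for which the regret is at least its average. The failure patterns are then i.i.d., and $c=2^{-29}$ suffices. ∎

## VII. Matching Algorithms

**Theorem 7.1:** For every network as in Section V-A and every $1\le Q\le T$, there is a $k$-checkpoint algorithm with budget $Q$ that, against every adaptive adversary, satisfies

$$R\le6H\sqrt{\frac mQ}\quad(k=1),\qquad R\le4\sqrt{\frac{Hm\ln(mHQ)}{kQ}}\quad(2\le k\le H).$$

Suitable choices of $Q$ give, respectively,

$$R^+\le7\left(\frac{H^2m}T\right)^{1/3},\qquad R^+\le5\left(\frac{Hm\ln(mHT)}{kT}\right)^{1/3}.$$

### A. Path selection

Let $\mathcal F$ be the set of unit $s$–$r$ flows. Choose a path through each edge, and let $f^\circ$ be the average of these $m$ paths. For $0<\gamma<1$, put $\mathcal F_\gamma=(1-\gamma)\mathcal F+\gamma f^\circ$. Every flow in $\mathcal F_\gamma$ is at least $\gamma/m$ on every edge.

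Fix $\eta>0$ and a differentiable convex function $\psi$ on $(0,\infty)$, and write $\Psi(f)=\sum_e\psi(f(e))$. At step $t$ the algorithm chooses $f_t\in\mathcal F_\gamma$ to minimize

$$\Gamma_t(f)=\frac{\Psi(f)}\eta+\sum_{\tau<t}\langle f,\hat c_\tau\rangle,$$

where the estimates $\hat c_\tau$ are defined below. It samples $\pi_t$ backwards from $r$, choosing incoming edges in proportion to their flow. Thus $\pi_t$ contains $e$ with probability $f_t(e)$. Independently, it makes the step a *sampling step* with probability $\delta=Q/T$. In all other steps it uses no checkpoint and sets $\hat c_t=0$.

Let $\Pr_t$ and $\mathbf E_t$ condition on the past and on $C_t$. Define

$$c_t(e)=\Pr{}_t(e\text{ is the first failed edge of }\pi_t\mid e\in\pi_t).$$

Then $0\le c_t(e)\le C_t(e)$, and $\langle f_t,c_t\rangle$ is the conditional probability of losing packet $t$. Finally, let

$$B(a',a)=\psi(a')-\psi(a)-\psi'(a)(a'-a),\qquad\sigma(a,g)=\sup_{a'>0}\left\{(a-a')g-\frac{B(a',a)}\eta\right\}.$$

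**Lemma 7.2:** Suppose $\mathbf E_t(\hat c_t)=c_t$, and $\Psi$ varies by at most $V$ on $\mathcal F_\gamma$. Then

$$R\le\frac V{\eta T}+\frac1T\sum_{t,e}\mathbf E\big(\sigma(f_t(e),\hat c_t(e))\big)+\gamma H.$$

*Proof:* First-order optimality of $f_t$ gives

$$\Gamma_t(f_{t+1})\ge\Gamma_t(f_t)+\frac1\eta\sum_eB(f_{t+1}(e),f_t(e)).$$

Hence

$$\Gamma_{t+1}(f_{t+1})-\Gamma_t(f_t)\ge\langle f_t,\hat c_t\rangle-\sum_e\sigma(f_t(e),\hat c_t(e)).$$

Fix a path $\pi$ and put $z=(1-\gamma)\mathbf 1_\pi+\gamma f^\circ$. Summing over $t$ and using $\Gamma_{T+1}(f_{T+1})\le\Gamma_{T+1}(z)$ gives

$$\sum_t\langle f_t-z,\hat c_t\rangle\le\frac V\eta+\sum_{t,e}\sigma(f_t(e),\hat c_t(e)).$$

Take expectations, and use $\langle z,c_t\rangle\le\sum_{e\in\pi}C_t(e)+\gamma H$. ∎

### B. One checkpoint

We may assume $H\sqrt{m/Q}\le1/6$, since $R\le1$ always. Take

$$\psi(a)=-2\sqrt a,\qquad\eta=\sqrt{\frac\delta{2HT}},\qquad\gamma=\frac{2mH}Q.$$

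Write $\pi_t=(e_1,\ldots,e_H)$. In a sampling step, choose $\ell$ uniformly from $\{1,\ldots,H\}$ and place the checkpoint there. No checkpoint is needed if $\ell=H$. Let $Z=1$ if the packet fails to reach level $\ell$, and $Z=0$ otherwise. Set

$$\hat c_t(e_\ell)=\frac{HZ}{\delta f_t(e_\ell)},\qquad\hat c_t(e_{\ell+1})=-\frac{HZ}{\delta f_t(e_{\ell+1})}\quad\text{if }\ell<H,$$

and set all other entries to zero.

Consider an edge $e$ of level $j$. Then $\mathbf E_t(\hat c_t(e))$ is the probability of a loss within $j$ hops minus that of a loss within $j-1$ hops, both conditional on $e\in\pi_t$. This difference is $c_t(e)$. Also

$$\mathbf E_t(\hat c_t(e)^2)\le\frac{2H}{\delta f_t(e)}.$$

Substituting $a'=a(1+v)^2$ shows that, whenever $\eta\sqrt a\,g\ge-1/2$,

$$\sigma(a,g)\le\sup_{v\in\mathbb R}\left\{-2agv-v^2\left(ag+\frac{\sqrt a}\eta\right)\right\}=\frac{\eta a^{3/2}g^2}{1+\eta\sqrt a\,g}\le2\eta a^{3/2}g^2.$$

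This condition holds for our estimates. Indeed, $f_t(e)\ge2H/Q$ implies

$$\eta\sqrt{f_t(e)}\,|\hat c_t(e)|\le\frac{\eta H}{\delta\sqrt{f_t(e)}}\le\frac12.$$

Every unit flow has $\sum_ef(e)=H$, so $\sum_e\sqrt{f(e)}\le\sqrt{mH}$. Lemma 7.2 now yields

$$R\le\frac{2\sqrt{mH}}{\eta T}+\frac{4\eta H\sqrt{mH}}\delta+\frac{2H^2m}Q\le\left(4\sqrt2+\frac13\right)H\sqrt{\frac mQ}\le6H\sqrt{\frac mQ}.$$

For the charged bound, take $Q=(H^2mT^2)^{1/3}$ and add $Q/T$. If this $Q$ exceeds $T$, the claimed bound exceeds 1.

### C. Several checkpoints

Partition the edge levels into $J=\lceil H/(k-1)\rceil\le3H/k$ intervals of at most $k-1$ levels each. In a sampling step, choose one interval uniformly. Place checkpoints at the endpoints of the path's edges in that interval, other than $s$ and $r$. There are at most $k$ of them.

If the first failed edge $e$ lies in the interval, the feedback identifies it, and we set $\hat c_t(e)=J/(\delta f_t(e))$. All other entries are zero. Then

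$$\mathbf E_t(\hat c_t)=c_t,\qquad\mathbf E_t\Big(\sum_ef_t(e)^2\hat c_t(e)^2\Big)\le\frac J\delta.$$

Take $\psi(a)=-\ln a$ and $\gamma=1/(HQ)$, so that $V=m\ln(mHQ)$ is valid. For $g\ge0$,

$$\sigma(a,g)=\frac{\eta ag-\ln(1+\eta ag)}\eta\le\frac{\eta a^2g^2}2.$$

With $\eta=\sqrt{2\delta V/(JT)}$, Lemma 7.2 gives

$$R\le\frac V{\eta T}+\frac{\eta J}{2\delta}+\frac1Q=\sqrt{\frac{2JV}Q}+\frac1Q\le4\sqrt{\frac{Hm\ln(mHQ)}{kQ}}.$$

For the charged bound, take $Q=(HmT^2\ln(mHT)/k)^{1/3}$ and add $Q/T$. Again the claim is trivial if this $Q$ exceeds $T$. This completes the proof of Theorem 7.1. ∎

## Conclusion

For one-checkpoint probes counted as losses, the bound of [3] can be improved by removing its logarithms. On chains with $\Delta\ge H^{\Omega(1)}$, and for $H^2m\le T\le\Delta^{0.99H}/16$, no further improvement is possible beyond a constant factor. The two conventions have separate costs. Charging for probes produces the exponent $1/3$. Allowing only one checkpoint produces $H^2$, where two checkpoints give $H$ up to a logarithm.

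Two gaps remain. For bounded $\Delta$ our lower bound loses a power of $\log H$, and for $k\ge2$ our upper bound contains a logarithm. We do not know whether either is necessary.
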